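# The Price of Universality: Harmonic Step Lengths Are Optimal for Every Growth Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal methods match tuned methods up to constant or logarithmic factors. We ask how much a universal method must lose in the leading constant. Consider convex objectives with $\lambda r^2\le f-f^*\le\lambda\,\omega(r)$, where $r$ is the distance to the solutions and $\omega$ is a convex growth function. We show that the minimax number of first-order queries needed to reduce the distance from $R$ to $\epsilon$ is $\int_{\epsilon^2}^{R^2}dy/\omega^{-1}(y)^2$, up to an *additive* logarithm. The method $\text{SC-AdaNGD}_1$ of Levy (2017) does not use $\omega$, yet it attains this number for every $\omega$ at once, apart from a start-up cost independent of $\epsilon$. On strongly convex objectives it has the optimal leading constant for every Hölder growth exponent, and the exactly optimal linear rate under a quadratic upper bound. On smooth objectives, where its known rate was $\tilde O(1/T^2)$, it converges as fast as gradient descent with the best constant step. Finally, $\text{SC-AdaNGD}_k$ is universal exactly for $1\le k\le2$, and only $k=1$ loses nothing.

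## 1 Introduction

The right step size for a first-order method depends on how fast the objective rises around its minimum. A strongly convex function with a kink calls for decaying steps, a smooth one for constant steps, and each intermediate behaviour for a schedule of its own. Universal methods spare the user this choice. They usually pay for it with line searches, restarts or conservative steps, and this payment is hidden in the $O(\cdot)$ notation.

Levy (2017) introduced a universal family with none of these devices. $\text{SC-AdaNGD}_k$ is gradient descent with step size
$$\frac1H\cdot\frac{\|g_t\|^{-k}}{\sum_{\tau\le t}\|g_\tau\|^{-k}},$$
where $H$ is the strong convexity parameter. On smooth objectives he proved a linear rate for $k=2$ and a rate of $\tilde O(1/T^2)$ for $k=1$. He left open whether $k=2$ is special.

These methods spend no queries on tuning, which suggests a finer question. *Can one of them be as fast, leading constant included, as the best algorithm that is told how the objective grows?* The answer is yes, and the exponent that achieves it is $k=1$.

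Our contributions:

**Quadratic growth setting:** We determine the minimax query complexity for every growth function, up to an additive logarithm (Thm. 2.2). $\text{SC-AdaNGD}_1$ exceeds it by at most $6\log(R/\epsilon)$ queries plus a term independent of $\epsilon$ (Thm. 2.1, Cor. 2.3). The competitor may know the growth function and $f^*$, and may use function values and unlimited memory.

**Strongly convex setting:** The same method has the optimal leading constant under Hölder growth (Thm. 3.1). Under a quadratic upper bound with condition number $\kappa\ge2$ its rate is $1-1/\kappa$, which is exactly optimal. On smooth objectives with $\kappa\ge3$ its rate is $(\kappa-1)/(\kappa+1)$ (Thm. 3.2).

**The exponent:** The iterates of $\text{SC-AdaNGD}_k$ have both the optimal non-smooth rate and a linear smooth rate if and only if $1\le k\le2$. For $k>1$ and large $\kappa$, the method can need about $k$ times the optimal number of queries (Thm. 4.1).

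The main technical step is to apply the subgradient inequality at a continuum of radii, namely those between two consecutive step lengths, and to integrate. For $k=1$ the gradient norm cancels, and every query uses up one unit of an integral that depends only on $\omega$.

Sections 2 and 3 treat the two settings, and Section 4 the other exponents. Section 5 gives extensions and Section 6 discusses what remains open. Complete proofs are in the appendices.

### 1.1 Related Work

The analysis of normalized subgradient steps through a growth function appears in Nesterov (2004, §3.2) and was developed by Grimmer (2019). Our test point $x^*+ug/\|g\|$ comes from that analysis. Orabona (2023) extends Levy's convex results to Hölder smoothness. Without a lower bound on growth, good step lengths do not depend on $\omega$. With one they do, and this is the difficulty addressed here.

Grimmer and Li (2023) analyze a wide range of step size schedules for non-Lipschitz strongly convex objectives. Restart schemes adapt to Hölder-type assumptions at a multiplicative cost (Roulet and d'Aspremont, 2020; Renegar and Grimmer, 2022).

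The closest sharp results are two. Goujaud et al. (2022) give optimal methods for convex functions lying below a quadratic, and obtain linear rates under quadratic growth by restarting. Guille-Escuret et al. (2022) show that gradient descent, tuned to both constants, is exactly optimal under a restricted secant inequality and an upper error bound. Our lower bounds are resisting oracles in the sense of Nemirovski and Yudin (1983). Like that of Guille-Escuret et al., they keep the solution on a shrinking sphere. For the classes studied here, we know of no earlier sharp complexity for general $\omega$, nor of a method attaining it without knowing $\omega$.

When the gradient is smooth everywhere, acceleration is possible (Nesterov, 2015). Zhao et al. (2025) give a universal method for strongly convex objectives with smooth rate $\exp(-T/(6\sqrt\kappa))$. For large $\kappa$ such methods are faster than $\text{SC-AdaNGD}_1$ on that subclass. Our lower bounds show that this advantage disappears when only growth is controlled.

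### 1.2 Preliminaries

**Notation:** The norm is Euclidean, $f:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal K$ is closed and convex. The minimum $f^*$ over $\mathcal K$ is attained, and $r(x)$ is the distance from $x$ to the set of minimizers. The oracle may return any subgradient.

A *growth function* is a convex, strictly increasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Its inverse $\mu=\omega^{-1}$ is concave. For $0<\epsilon\le R$ define
$$I_\omega(R,\epsilon)=\int_{\epsilon^2}^{R^2}\frac{dy}{\mu(y)^2}.$$

We study two classes.

- $\mathcal C(\lambda,\omega)$ contains the convex $f$ with $f-f^*\ge\lambda r^2$ on $\mathcal K$ and $f-f^*\le\lambda\,\omega(r)$ on $\mathbb R^d$. Here we require $\omega(u)-u^2$ to be non-decreasing. Any growth function acquires this property when $u^2$ is added to it.
- $\mathcal S(H,\omega)$ contains the $H$-strongly convex $f$ whose global minimizer lies in $\mathcal K$ and which satisfy $f-f^*\le H\big(\frac12r^2+\omega(r)\big)$ on $\mathbb R^d$.

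For a class $\mathcal F$, let $N^*(\mathcal F,R,\epsilon)$ be the least number of queries with which a deterministic method can guarantee an output with $r<\epsilon$. The guarantee must hold in every dimension, for $\mathcal K=\mathbb R^d$, and for every $f\in\mathcal F$ with $r(x_1)\le R$. The method knows $\mathcal F$, $R$ and $f^*$. Each query returns a value and a subgradient.

#### 1.2.1 SC-AdaNGD

> **Algorithm 1: $\text{SC-AdaNGD}_k$** (Levy, 2017)
>
> **Input:** $x_1\in\mathcal K$, parameter $H$, exponent $k$. Set $Q_0=0$.
>
> **For** $t=1,2,\dots$: query $g_t\in\partial f(x_t)$ and set
> $$Q_t=Q_{t-1}+\|g_t\|^{-k},\qquad x_{t+1}=\Pi_{\mathcal K}\Big(x_t-\frac{1}{HQ_t}\cdot\frac{g_t}{\|g_t\|^k}\Big).$$

If $g_t=0$, the method stops and returns the minimizer $x_t$. We ignore this case below. Levy's output is $\bar x_T=Q_T^{-1}\sum_{t\le T}\|g_t\|^{-k}x_t$, while we mostly study the last iterate. For $k=1$ the step length is $1/(HQ_t)$, the reciprocal of the harmonic sum $\sum_{\tau\le t}H/\|g_\tau\|$.

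## 2 Harmonic Step Lengths under Quadratic Growth

### 2.1 The Guarantee of $\text{SC-AdaNGD}_1$

**Theorem 2.1.** *Let $f\in\mathcal C(\lambda,\omega)$ and run $\text{SC-AdaNGD}_1$ with $H=\lambda$. Let $R^2\ge\omega(\|g_1\|/\lambda)$ and $0<\epsilon\le R$. Then for every integer $T>I_\omega(R,\epsilon)+1$,*
$$r(x_{T+1})<\epsilon .$$
*Moreover, the average $\hat x$ of $x_{T+1},\dots,x_{3T}$ with weights proportional to $Q_t^2-Q_{t-1}^2$ satisfies $f(\hat x)-f^*\le2\lambda\epsilon^2$.*

*Proof sketch.* Let $\lambda=1$ and $\zeta_t=Q_t^2\,r(x_{t+1})^2$. We show that, whatever the gradient norm,
$$\zeta_t-\zeta_{t-1}+1\le2\int_{Q_{t-1}}^{Q_t}V\omega(1/V)\,dV .$$
Both sides telescope. Maximizing over the unknown value of $Q_T$ gives $I_\omega$. ∎

### 2.2 The Minimax Complexity

**Theorem 2.2.** *For every class $\mathcal C(\lambda,\omega)$ and all $0<\epsilon\le R$,*
$$I_\omega(R,\epsilon)-6\log(R/\epsilon)\;\le\; N^*\big(\mathcal C(\lambda,\omega),R,\epsilon\big)\;\le\; I_\omega(R,\epsilon)+1 .$$
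*If $\omega(u)\ge2u^2$ for all $u$, the minimax distance after $T$ queries is exactly $\sqrt{y_{T+1}}$, where $y_1=R^2$ and $y_{t+1}=y_t-\mu(y_t)^2$.*

*Proof sketch.* The adversary keeps the solution on a sphere of squared radius $y_t$. Each query reveals one new orthogonal component of the solution, of length $\mu(y_t)$. The integral counts the steps of this recursion. ∎

**Corollary 2.3.** *Let $f\in\mathcal C(\lambda,\omega)$, $r(x_1)\le R$ and $\epsilon\le R$. The iterates of $\text{SC-AdaNGD}_1$ with $H=\lambda$ satisfy $r<\epsilon$ after at most*
$$N^*\big(\mathcal C(\lambda,\omega),R,\epsilon\big)+6\log(R/\epsilon)+B$$
*queries. Here $B=2+I_\omega(\bar R,R)$, with $\bar R^2=\omega\big(\omega(2R)/R\big)$, does not depend on $\epsilon$. If $\omega(u)/u^2\to\infty$ as $u\to0$, this bound is $(1+o(1))N^*$ as $\epsilon\to0$.*

The term $B$ pays for the first step, which has length $\|g_1\|/\lambda$ and may overshoot. The table lists some cases, all covered by the same method.

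| $\omega(u)$ as $u\to0$ | Leading term of $I_\omega$ as $\epsilon\to0$ |
|---|---|
| $Mu$ | $M^2/\epsilon^2$ |
| $Mu^{1+\nu}$, $0<\nu<1$ | $\frac{1+\nu}{1-\nu}\,M^{\frac2{1+\nu}}\,\epsilon^{-\frac{2(1-\nu)}{1+\nu}}$ |
| $Mu^2\log(1/u)$ | $M\log^2(1/\epsilon)$ |
| $Mu^2$ | $2M\log(1/\epsilon)$ |

In the first three rows the ratio to $N^*$ tends to $1$. In the last it is asymptotically $1+O(1/M)$.

**Intuition:** The following calculation is heuristic and is not used in the proofs. On the worst instance, the optimal tuned method moves a distance $m_t$ with $\omega(m_t)=y_t$. It sees a gradient of norm $\|g_t\|=\lambda\omega'(m_t)$ and reduces $y_t$ by $m_t^2$. Hence $\omega'(m_t)(m_t-m_{t+1})\approx m_t^2$, that is,
$$\frac1{m_{t+1}}\approx\frac1{m_t}+\frac{\lambda}{\|g_t\|}.$$
The growth function has dropped out. Written in terms of the gradients they encounter, all the optimal schedules obey one law, and that law is the harmonic sum with $k=1$.

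## 3 Harmonic Step Lengths for Strongly Convex Functions

An $H$-strongly convex function has quadratic growth with $\lambda=H/2$, so Section 2 applies to it. Strong convexity allows a better constant, however. The method attains that constant when it is run with its original parameter $H$.

### 3.1 General Growth

**Theorem 3.1.** *Let $f\in\mathcal S(H,\omega)$ and $s=\|g_1\|/H$. Let $R^2\ge\max\{s^2,\omega(s)\}$ and $0<\epsilon\le R$. If $\text{SC-AdaNGD}_1$ has $r(x_{T+1})\ge\epsilon$, then*
$$T\le I_\omega(R,\epsilon)+2+(1+\sqrt T)\log\big(R\sqrt T/\epsilon\big).$$
*Conversely, $N^*(\mathcal S(H,\omega),R,\epsilon)\ge I_\omega(R,\epsilon)-6\log(R/\epsilon)$ for all $0<\epsilon\le R$.*

*Consequently, for a fixed initial radius, the method needs at most $(1+o(1))N^*$ queries whenever $I_\omega/\log^2(1/\epsilon)\to\infty$ as $\epsilon\to0$. This includes $\omega(u)=Mu^{1+\nu}$ for all $0\le\nu<1$.*

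### 3.2 Linear Rates

For quadratic $\omega$, a different potential gives the exact rate.

**Theorem 3.2.** *Let $f$ be $H$-strongly convex with its global minimizer in $\mathcal K$, and let $\kappa=\beta/H$. Assume one of the following:*

*(a) $f-f^*\le\frac\beta2r^2$ on $\mathbb R^d$ and $\kappa\ge2$. Set $q=1-1/\kappa$.*

*(b) $f$ is $\beta$-smooth on $\mathbb R^d$ and $\kappa\ge3$. Set $q=(\kappa-1)/(\kappa+1)$.*

*Then for every $T\ge1$, $\text{SC-AdaNGD}_1$ satisfies*
$$r(x_{T+1})\le2\sqrt\kappa\,\frac{\|g_1\|}H\,q^T,\qquad r(\bar x_T)\le4T\,\frac{\|g_1\|}H\,q^T .$$
*In case (a), no deterministic method with $T$ queries and initial radius $R$ can guarantee a distance below $q^TR$.*

*Proof sketch.* Let $H=1$ and $\alpha=1/q-1$. The quantity $Q_t(1-\alpha^2\zeta_t)^{1/\alpha}$ grows by a factor of at least $1+\alpha$ in every step. ∎

In case (b), $q$ is the rate of gradient descent with the best constant step, $2/(\beta+H)$. It is also the worst-case rate of exact line search (de Klerk et al., 2017). For Levy's own output the theorem gives
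$$f(\bar x_T)-f^*\le8\beta T^2(\|g_1\|/H)^2e^{-4T/\kappa}.$$
This replaces his $\tilde O(1/T^2)$ bound for $k=1$, and the exponent is four times the one he obtained for $k=2$.

## 4 Other Exponents

**Theorem 4.1.** *Run $\text{SC-AdaNGD}_k$ with parameter $H$ on $H$-strongly convex objectives whose global minimizer lies in $\mathcal K$.*

*(i) Let $1\le k\le2$. If $\|g_t\|\le G$ for all $t$, then $r(x_{T+1})^2\le G^2/(H^2T)$. If $f-f^*\le\frac\beta2r^2$, the iterates converge linearly.*

*(ii) Let $k<1$. There is a smooth objective on $\mathbb R$ for which $r(x_T)$ is bounded below by an inverse polynomial in $T$.*

*(iii) Let $k>2$. For every $T\ge8$ there is an instance with $H=G=1$ and $r(x_{T+1})^2\ge T^{-2/k}/8$.*

*(iv) Let $k>1$ and $\kappa\ge5$. For every $T\ge2$ there is an instance of Theorem 3.2(a), with $r(x_1)$ and $\|g_1\|$ independent of $T$, on which*
$$r(x_{T+1})=\Big(1-\frac1{\kappa-3}\Big)^{(T-1)/k}.$$

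*Proof sketch.* Part (i) uses the potential $Q_t^{2/k}r(x_{t+1})^2$. In (ii) the iterates stay in a region of curvature exactly $H$. In (iii) and (iv) we prescribe the gradient norms and build an objective on which the iterates $x_2,x_3,\dots$ are mutually orthogonal. ∎

Parts (i)–(iii) show that the universal exponents form the interval $[1,2]$. Part (iv), compared with Theorem 3.2(a), shows that an exponent $k>1$ costs a factor of at least $k(1-O(1/\kappa))$ in queries as $\epsilon\to0$.

## 5 Extensions

**Removing the start-up cost:** In Section 2, suppose we know the single number $s_0=\mu(R^2)$, where $R\ge r(x_1)$. Initialize $Q_0=1/(\lambda s_0)$. Then $r(x_{T+1})<\epsilon$ for all $\epsilon\le R$ and all $T>I_\omega(R,\epsilon)$, as shown in Appendix A.1. No other information about $\omega$ is needed.

**Beyond convexity:** The proof of Theorem 3.2(b) uses only the inequality
$$\langle g(x)-H(x-x^*),\ \beta(x-x^*)-g(x)\rangle\ge0 .$$
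It therefore applies to any vector field satisfying this condition, including gradients of non-convex functions and operators that are not gradients. On this larger class the rate $(\kappa-1)/(\kappa+1)$ is optimal among deterministic methods. Indeed, by (6) below, the class contains the subgradient fields of case (a) with condition number $(\kappa+1)/2$.

## 6 Discussion

For objectives described by their growth, one harmonic sum does the work of all the optimally tuned schedules, and universality costs nothing to leading order.

The results have limits. The method needs $\lambda$ or $H$. The sharp constants concern distance, and our function value bound loses constant factors. The start-up cost can be large when $\omega$ is steep far from the solution. The lower bounds are for deterministic methods in high dimension. The main open question is whether an accelerated method can have the optimal leading constant for every modulus of continuity of the gradient at once.

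## References

- E. de Klerk, F. Glineur, A. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 2017.
- B. Goujaud, A. Taylor, A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv preprint, 2022.
- B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM J. Optimization*, 2019.
- B. Grimmer, D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv preprint, 2023.
- C. Guille-Escuret, A. Ibrahim, B. Goujaud, I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.
- K. Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NIPS*, 2017. arXiv:1705.10499.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
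- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.
- F. Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.
- J. Renegar, B. Grimmer. A simple nearly optimal restart scheme for speeding up first-order methods. *Foundations of Computational Mathematics*, 2022.
- V. Roulet, A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optimization*, 2020.
- Y. Zhao, Y.-H. Yan, K. Y. Levy, P. Zhao. Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. arXiv:2511.02276, 2025.

## A Proofs for Section 2 (Quadratic Growth)

The following conventions apply in all appendices. Dividing $f$ and the parameter of the algorithm by the same number does not change the iterates, so we take $\lambda=1$ or $H=1$. Let $x_t^*$ be the minimizer nearest to $x_t$, and set
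$$v_t=x_t-x_t^*,\quad r_t=\|v_t\|,\quad\gamma_t=\|g_t\|,\quad w_t=\gamma_t^{-k},\quad\theta_t=w_t/Q_t,$$
$$p_t=g_t-v_t,\quad P_t=\|p_t\|,\quad\psi_t=\langle p_t,v_t\rangle,\quad\zeta_t=Q_t^2r_{t+1}^2 .$$

In both classes $\langle g_t,v_t\rangle\ge r_t^2$. Therefore
$$\psi_t\ge0,\qquad\gamma_t^2=r_t^2+2\psi_t+P_t^2.\tag{1}$$
The projection is non-expansive, and $Q_t(v_t-\theta_tg_t)=Q_{t-1}v_t-w_tp_t$. Hence
$$\zeta_t-\zeta_{t-1}\le w_t^2P_t^2-2w_tQ_{t-1}\psi_t.\tag{2}$$
For $k=1$ and $Q_0=0$, this gives $\zeta_t\le t$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $J(Q)=2\int_Q^\infty V\big(\omega(1/V)-\epsilon^2\big)_+dV$. If $R^2\ge\max\{\omega(1/Q),\epsilon^2\}$, then*
$$J(Q)+Q^2\big(\omega(1/Q)-\epsilon^2\big)_+\le I_\omega(R,\epsilon).$$

*Proof.* If $\omega(1/Q)\le\epsilon^2$, the left side is zero. Otherwise, by Fubini's theorem,
$$J(Q)=\int_{\epsilon^2}^{\omega(1/Q)}\int_Q^{1/\mu(y)}2V\,dV\,dy=\int_{\epsilon^2}^{\omega(1/Q)}\big(\mu(y)^{-2}-Q^2\big)\,dy.\qquad∎$$

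**One step.** Since $w_t\gamma_t=1$, (1) and (2) give
$$\zeta_t-\zeta_{t-1}\le1-w_t^2r_t^2-2w_tQ_t\psi_t\le1-(Q_t^2-Q_{t-1}^2)\psi_t.$$

Let $h_t=f(x_t)-f^*-r_t^2\ge0$. For $u\ge0$, the subgradient inequality at the point $x_t^*+ug_t/\gamma_t$ yields
$$\omega(u)\ge f(x_t)-f^*+\gamma_tu-\langle g_t,v_t\rangle=h_t+\gamma_tu-\psi_t .$$
Suppose $Q_{t-1}>0$. Put $u=1/V$, multiply by $2V$, and integrate over $[Q_{t-1},Q_t]$. The term $\gamma_tu$ contributes $2\gamma_tw_t=2$. Combining the result with the previous bound,
$$\zeta_t-\zeta_{t-1}+1\le2\int_{Q_{t-1}}^{Q_t}V\big(\omega(1/V)-h_t\big)\,dV.\tag{3}$$

**Distance.** Write $I=I_\omega(R,\epsilon)$. Summing (3) over $2\le t\le T$ gives
$$\zeta_T-\zeta_1+T-1\le J(Q_1)+\epsilon^2(Q_T^2-Q_1^2).$$
Suppose $r_{T+1}\ge\epsilon$, so that $\zeta_T\ge\epsilon^2Q_T^2$. Since $\omega(u)\ge u^2$, we have $\zeta_1\le1\le Q_1^2\,\omega(1/Q_1)$. As $1/Q_1=\gamma_1$, Lemma A.1 gives
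$$T-1\le J(Q_1)+Q_1^2\big(\omega(1/Q_1)-\epsilon^2\big)\le I .$$
This proves the first claim.

**Function values.** Let $T>I+1$ and sum (3) over $T<t\le3T$:
$$\sum_{t=T+1}^{3T}(Q_t^2-Q_{t-1}^2)(h_t-\epsilon^2)\le J(Q_1)+\zeta_T-2T\le I-T<0 .$$
So the weighted average of the $h_t$ is below $\epsilon^2$. Each $r_t^2$ in this range is also below $\epsilon^2$. Jensen's inequality finishes the proof. ∎

**Warm start.** Let $Q_0=1/\mu(R^2)$ and $r_1\le R$. Then (3) also holds for $t=1$, and $\zeta_0\le Q_0^2\,\omega(1/Q_0)$. The same summation, started at $t=1$, shows that $r_{T+1}\ge\epsilon$ implies $T\le I$.

### A.2 Proof of Theorem 2.2

The upper bound $N^*\le I_\omega+1$ follows from the warm start.

Call $R^2\ge y_1>\dots>y_n>0$ a *chain* if $y_t-y_{t+1}\ge\mu(y_t)^2$ for all $t<n$.

**Lemma A.2.** *The interval $[\epsilon^2,R^2]$ contains a chain, possibly empty, with $n\ge I_\omega(R,\epsilon)-6\log(R/\epsilon)$ points.*

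*Proof.* Call $y\in[\epsilon^2,R^2]$ hard if $\mu(y)^2\le y/2$. The hard points form a closed set. Let $y_1$ be the largest one, and let $y_{t+1}$ be the largest one not exceeding $y_t-\mu(y_t)^2$. The process ends after finitely many points, because $\mu(\epsilon^2)>0$.

The intervals $[y_t-\mu(y_t)^2,y_t]$ cover all hard points. On such an interval $y\ge y_t/2$, and concavity gives $\mu(y)\ge\mu(y_t)\,y/y_t$. Hence
$$\frac1{\mu(y)^2}\le\frac1{\mu(y_t)^2}\Big(1+\frac{(y_t-y)(y_t+y)}{y^2}\Big)\le\frac1{\mu(y_t)^2}+\frac3y .$$
Outside these intervals $\mu(y)^{-2}\le2/y$. Integrating gives $I_\omega\le n+3\log(R^2/\epsilon^2)$. ∎

**Lemma A.3.** *Given a chain $y_1,\dots,y_{T+1}$, every deterministic method with $T$ queries has error at least $\sqrt{y_{T+1}}$ on some $f\in\mathcal C(1,\omega)$ with $f^*=0$ and $r(x_1)\le R$.*

*Proof.* Take $d=2T+2$ and $x_1=0$. Denote the queries by $z_1,\dots,z_T$ and the output by $z_{T+1}$. Let $m_t=\sqrt{y_t-y_{t+1}}$ for $t\le T$, and $m_{T+1}=\sqrt{y_{T+1}}$.

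**The solution.** After seeing $z_t$, choose a unit vector $e_t$ orthogonal to $z_1,\dots,z_t$ and to $e_1,\dots,e_{t-1}$. Set
$$c_t=-\sum_{j<t}m_je_j,\qquad x^*=-\sum_{j\le T+1}m_je_j .$$
Then $\|x^*\|^2=y_1\le R^2$, and by orthogonality
$$\|z_t-x^*\|^2=\|z_t-c_j\|^2+y_j\qquad\text{for all }j\ge t.\tag{4}$$
In particular $\|z_{T+1}-x^*\|^2\ge y_{T+1}$.

**The answers.** For $t\le T$, choose $s_t\in\partial\omega(m_t)$. The chain condition says $\omega(m_t)\ge y_t$, so
$$y_t+s_t(u-m_t)\le\omega(u)\qquad\text{for all }u\ge0.\tag{5}$$
Let $b_t=z_t-c_t$ and define the affine function
$$\ell_t(x)=y_t+s_t\langle e_t,x\rangle+2\langle b_t,x-c_t\rangle-\|b_t\|^2 .$$
Answer query $t$ with $\max_{j\le t}\ell_j(z_t)$ and the gradient of the first piece attaining this maximum. At the end, set
$$f(x)=\max\{\|x-x^*\|^2,\ \ell_1(x),\dots,\ell_T(x)\}.$$

For $j\ge t$, (4) gives
$$\ell_j(z_t)\le y_j+\|z_t-c_j\|^2=\|z_t-x^*\|^2=\ell_t(z_t).$$
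So every answer is a correct value and subgradient of $f$.

**The growth.** Let $x=x^*+v$ and $a=\langle e_t,v\rangle$. The vector $b_t$ is orthogonal to $e_t$ and to $x^*-c_t$. Therefore
$$\ell_t(x)=y_t+s_t(a-m_t)+2\langle b_t,v\rangle-\|b_t\|^2\le\omega(|a|)+\|v\|^2-a^2\le\omega(\|v\|).$$
The first inequality uses (5) and $s_t\ge0$. The second uses the monotonicity of $\omega(u)-u^2$. Thus $\|v\|^2\le f(x^*+v)\le\omega(\|v\|)$, as required. ∎

By the two lemmas, $n-1$ queries cannot guarantee an error below $\epsilon$. This proves the lower bound on $N^*$.

**The exact recursion.** If $\omega(u)\ge2u^2$, then $\mu(y)^2\le y/2$. The recursion in the theorem is then a chain, and Lemma A.3 gives the lower bound.

For the upper bound, suppose $r_t^2\le y_t$ and move a distance $\mu(y_t)$ along $-g_t$. Let $m=\langle g_t,v_t\rangle/\gamma_t$. The subgradient inequality at $x_t^*+mg_t/\gamma_t$ gives $\omega(m)\ge r_t^2$. Hence
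$$r_{t+1}^2\le r_t^2-2\mu(r_t^2)\mu(y_t)+\mu(y_t)^2 .$$
The right side is convex in $r_t^2\in[0,y_t]$. It is therefore at most $\max\{\mu(y_t)^2,\ y_t-\mu(y_t)^2\}=y_{t+1}$. ∎

### A.3 Proof of Corollary 2.3

Convexity gives $\gamma_1R\le f(x_1+Rg_1/\gamma_1)-f^*\le\omega(2R)$. So Theorem 2.1 applies with the radius $\bar R\ge R$. Now use $I_\omega(\bar R,\epsilon)=I_\omega(\bar R,R)+I_\omega(R,\epsilon)$ and Theorem 2.2.

If $\omega(u)/u^2\to\infty$, then $y/\mu(y)^2\to\infty$ as $y\to0$. Hence $\log(R/\epsilon)=o(I_\omega(R,\epsilon))$, which gives the last claim. ∎

## B Proofs for Section 3 (Strong Convexity)

Here $h(x)=f(x)-f^*-\frac12\|x-x^*\|^2$ is convex and non-negative, and $p_t\in\partial h(x_t)$. Applying the subgradient inequality for $h$ at $x^*+up_t/P_t$ gives
$$\omega(u)\ge P_tu-\psi_t\qquad\text{for all }u\ge0.\tag{6}$$
This also holds when $P_t=0$.

### B.1 Proof of Theorem 3.1

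**Upper bound.** Let $t\ge2$. Put $u=1/V$ in (6), multiply by $2V$ and integrate:
$$2\int_{Q_{t-1}}^{Q_t}V\omega(1/V)\,dV\ge2w_tP_t-(2w_tQ_{t-1}+w_t^2)\psi_t .$$
Together with (2), this gives
$$\zeta_t-\zeta_{t-1}+1\le2\int_{Q_{t-1}}^{Q_t}V\omega(1/V)\,dV+w_t^2\big((\gamma_t-P_t)^2+\psi_t\big).$$

We bound the last term. Let $\delta=\gamma_t-P_t\in[0,r_t]$. By (1),
$$\delta^2+\psi_t=\gamma_t\delta+\tfrac12(\delta^2-r_t^2)\le\gamma_tr_t ,$$
so the term is at most $w_tr_t$. Also $Q_tr_t=\sqrt{\zeta_{t-1}}+w_tr_t\le\sqrt T+1$ for $t\le T$. Therefore
$$w_tr_t\le(1+\sqrt T)\,\theta_t\le(1+\sqrt T)\log(Q_t/Q_{t-1}).$$

If $r_{T+1}\ge\epsilon$, then $\epsilon^2Q_T^2\le\zeta_T\le T$, and so $Q_T/Q_1\le R\sqrt T/\epsilon$. Summing over $2\le t\le T$ and using $\zeta_1\le1$,
$$T\le2+J(Q_1)+(1+\sqrt T)\log(R\sqrt T/\epsilon).$$
Lemma A.1 bounds $J(Q_1)$ by $I_\omega(R,\epsilon)$.

**Lower bound.** Repeat the construction of Lemma A.3, replacing $\ell_t$ by
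$$\phi_t(x)=\tfrac12\|x-c_t\|^2+\tfrac12y_t+s_t\langle e_t,x\rangle,$$
and taking $f=\max\{\frac12\|x-x^*\|^2,\phi_1,\dots,\phi_T\}$. This function is $1$-strongly convex. By (4), $\phi_j(z_t)=\frac12\|z_t-x^*\|^2$ for all $j\ge t$, so the answers are consistent with $f$.

Direct expansion gives
$$\phi_t(x^*+v)-\tfrac12\|v\|^2=y_t-s_tm_t+\langle\pi_t,v\rangle,\qquad\|\pi_t\|^2=s_t^2-2s_tm_t+y_t,\tag{7}$$
where $\pi_t=x^*-c_t+s_te_t$. Taking $u=0$ in (5) shows $y_t\le s_tm_t$, so $\|\pi_t\|\le s_t$. By (5) again, the left side of (7) is at most $\omega(\|v\|)$. Thus $f\in\mathcal S(1,\omega)$, with minimizer $x^*$ and $f^*=0$. Lemma A.2 completes the bound.

**Asymptotics.** A fixed initial radius bounds $\gamma_1$, as in A.3, and changing $R$ shifts $I_\omega$ by a constant. If $T\ge I_\omega$ and $I_\omega/\log^2(1/\epsilon)\to\infty$, the last term of the upper bound is $o(T)$. So both bounds are $(1+o(1))I_\omega$. ∎

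### B.2 Proof of Theorem 3.2

Let $\alpha=1/q-1$. In both cases $1/\kappa\le\alpha\le1$, and
$$2\psi_t\ge\alpha P_t^2.\tag{8}$$
In case (a), $\alpha=1/(\kappa-1)$, and (8) follows by optimizing $u$ in (6) with $\omega(u)=(\kappa-1)u^2/2$. In case (b), $\alpha=2/(\kappa-1)$, and (8) is the co-coercivity of the convex, $(\kappa-1)$-smooth function $h$.

**One step.** Fix $t\ge2$ and let $a=w_t/Q_{t-1}$. By (1) and (8),
$$1-a^2\zeta_{t-1}=w_t^2(2\psi_t+P_t^2)\le2w_t^2\psi_t\,\frac{1+\alpha}\alpha .$$
Substituting into (2),
$$\begin{aligned}\zeta_t-\zeta_{t-1}&\le(1-a^2\zeta_{t-1})-2w_t^2\psi_t\Big(1+\frac1a\Big)\\&\le(1-a^2\zeta_{t-1})\frac{1-\alpha/a}{1+\alpha}\le(1-\alpha^2\zeta_{t-1})\frac{1-\alpha/a}{1+\alpha}.\end{aligned}$$
The last step uses $(a^2-\alpha^2)(1-\alpha/a)\ge0$. With $\xi_t=1-\alpha^2\zeta_t$, this reads
$$\xi_t\ge\xi_{t-1}\Big[1+\frac{\alpha^3}{1+\alpha}\Big(\frac1a-\frac1\alpha\Big)\Big].$$

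The function $\varphi(y)=\big((1+\alpha)y/(1+y)\big)^\alpha$ is concave, since $\alpha\le1$. The bracket is its tangent at $1/\alpha$, evaluated at $1/a$. So the bracket is at least $\varphi(1/a)=\big((1+\alpha)Q_{t-1}/Q_t\big)^\alpha$. Hence $\xi_{t-1}>0$ implies $\xi_t>0$ and
$$Q_t\,\xi_t^{1/\alpha}\ge(1+\alpha)\,Q_{t-1}\,\xi_{t-1}^{1/\alpha}.$$

**Conclusion.** By (1), (2) and (8), $\zeta_1\le P_1^2/\gamma_1^2\le1/(1+\alpha)$. So $\xi_1>0$, and Bernoulli's inequality gives $\xi_1^{1/\alpha}\ge1/(1+\alpha)$. Therefore
$$1/Q_T\le\gamma_1(1+\alpha)^{2-T}\xi_T^{1/\alpha}\le4\gamma_1q^Te^{-\alpha\zeta_T}.$$
Since $\sqrt\zeta\,e^{-\alpha\zeta}\le(2e\alpha)^{-1/2}$, we obtain $r_{T+1}=\sqrt{\zeta_T}/Q_T\le2\sqrt\kappa\,\gamma_1q^T$. Also
$$r(\bar x_T)\le\sum_{t\le T}w_tr_t/Q_T\le T/Q_T\le4T\gamma_1q^T .$$

**Lower bound in case (a).** Use the construction of B.1 with $y_t=R^2q^{2(t-1)}$ and $s_t=\kappa m_t$. Consistency of the answers relies only on (4), so it remains to check the growth.

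Here $m_t^2=(2\kappa-1)y_t/\kappa^2$. Thus
$$s_tm_t-y_t=\frac{\kappa-1}\kappa\,y_t=\frac{\|\pi_t\|^2}{2(\kappa-1)} .$$
So the left side of (7) is at most $(\kappa-1)\|v\|^2/2$, and $f$ satisfies (a). The error is at least $\sqrt{y_{T+1}}=q^TR$. ∎

## C Proofs for Section 4 (Other Exponents)

### C.1 Proof of Theorem 4.1(i)

By (1) and (2), $\zeta_T\le\sum_tw_t^2\gamma_t^2\le G^{2-k}Q_T$. Since $Q_T\ge TG^{-k}$, we get $r_{T+1}^2\le G^2/T$.

Linear convergence for $k=1$ is Theorem 3.2(a), after enlarging $\beta$ if necessary. Now let $1<k\le2$ and $b=(1-1/k)/\kappa$. By (1) and (6), $\gamma_t^2\le2\kappa\langle g_t,v_t\rangle$. Combining this with $\langle g_t,v_t\rangle\ge r_t^2$ gives
$$\langle g_t,v_t\rangle\ge r_t^2/k+b\gamma_t^2/2 .$$
Since $1-2\theta_t/k\le(1-\theta_t)^{2/k}$, it follows that
$$r_{t+1}^2\le(1-\theta_t)^{2/k}r_t^2+\theta_t\gamma_t^2(\theta_t-b).$$

Multiply by $Q_t^{2/k}$, use $Q_t^{2/k}\gamma_t^2=\theta_t^{-2/k}$, and sum:
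$$0\le Q_T^{2/k}r_{T+1}^2\le\sum_{t\le T}\theta_t^{1-2/k}(\theta_t-b)\le\min\Big\{T,\ b^{1-2/k}\sum_{t\le T}(\theta_t-b)\Big\}.$$
The second entry of the minimum is valid because $\theta^{1-2/k}$ is non-increasing. Hence $bT\le\sum_t\theta_t\le1+\log(Q_T/Q_1)$, and
$$r_{T+1}^2\le T\gamma_1^2\,e^{-2(bT-1)/k}.\qquad∎$$

### C.2 Proof of Theorem 4.1(ii)

Let $f(x)=x^2/2$ for $x\ge0$ and $f(x)=x^2$ for $x<0$. Take $\mathcal K=\mathbb R$ and $x_1=-1$. Then $x_2=1$, and by induction $x_{t+1}=Q_1/Q_t$. So $Q_{t+1}=Q_t+(Q_t/Q_1)^k$.

For $0\le k<1$, concavity gives $Q_{t+1}^{1-k}-Q_t^{1-k}\le(1-k)Q_1^{-k}$. Thus $x_T=\Omega(T^{-1/(1-k)})$. For $k<0$, the increments of $Q_t$ are at most $1$ from the second step on, so $x_T=\Omega(1/T)$. ∎

### C.3 Proof of Theorem 4.1(iii) and (iv)

**Lemma C.1.** *Prescribe norms $\gamma_1,\dots,\gamma_T>0$, which determine $\theta_1,\dots,\theta_T$. Suppose that $r_2,\dots,r_{T+1}>0$ satisfy $r_2<\gamma_1$ and*
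$$r_t^2+r_{t+1}^2=\theta_t^2\gamma_t^2\qquad(2\le t\le T).$$
*Then these norms and distances occur in an unconstrained run on the function*
$$f(x)=\tfrac12\|x\|^2+\max\big\{0,\ \max_{t\le T}(\langle p_t,x\rangle-\psi_t)\big\},$$
*with $p_t$ and $\psi_t$ as defined in the proof. Its minimizer is $0$.*

*Proof.* Take orthonormal vectors $e_2,\dots,e_{T+1}$. Set $x_t=r_te_t$ for $t\ge2$ and $x_1=-(\gamma_1-r_2)e_2$. Define
$$g_t=(x_t-x_{t+1})/\theta_t,\qquad p_t=g_t-x_t,\qquad\psi_t=\langle p_t,x_t\rangle .$$
Then $\|g_t\|=\gamma_t$, and the points obey the update rule.

We have $p_1=-x_2$, and $p_t=(1/\theta_t-1)x_t-x_{t+1}/\theta_t$ for $t\ge2$. So $\psi_t>0$, and $\langle p_t,x_j\rangle\le0$ for $j\ne t$. At $x_t$ the maximum in $f$ therefore equals $0$ and is attained by piece $t$. Hence $g_t\in\partial f(x_t)$. ∎

**Part (iii).** Take $\gamma_t=1$ for $t<T$ and $\gamma_T=T^{-1/k}$. Then $\theta_t=1/t$ for $t<T$, and $\theta_T>1/2$. For $2\le t\le T$ let
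$$r_t^2=\sum_{j\ge t}(-1)^{j-t}j^{-2}\in(0,t^{-2}).$$
These values satisfy the lemma's equations for $t<T$. The last equation gives
$$r_{T+1}^2\ge T^{-2/k}/4-T^{-2}\ge T^{-2/k}/8 .$$

**Part (iv).** Let $\theta=1/(\kappa-3)\le1/2$ and $\rho=(1-\theta)^{1/k}$. For $t\ge2$ take $r_t=\rho^{t-2}$ and $\gamma_t=r_t\sqrt{1+\rho^2}/\theta$. Take
$$\gamma_1=\gamma_2\Big(\frac{\theta}{1-\theta}\Big)^{1/k}=\frac{\sqrt{1+\rho^2}}{\rho}\,\theta^{1/k-1}\ge\sqrt2 .$$
Then $\theta_2=\theta$, and $w_{t+1}=w_t/(1-\theta)$ for $t\ge2$. So $\theta_t=\theta$ for all $t\ge2$, and Lemma C.1 applies.

It remains to check the growth. We have $P_1^2/(2\psi_1)=1/(2(\gamma_1-1))<2$. For $t\ge2$,
$$\frac{P_t^2}{2\psi_t}=\frac{(1-\theta)^2+\rho^2}{2\theta(1-\theta)}\le\frac1\theta+\frac1{1-\theta}\le\kappa-1 .$$
Since $P_tu-\psi_t\le P_t^2u^2/(4\psi_t)$, it follows that $f(x)\le\frac\kappa2\|x\|^2$. Finally, $r_{T+1}=\rho^{T-1}$, as claimed. ∎
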